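# Accurate Boundary Calibration under right-censoring: How Close to Its Nominal Level Can an ABC Equivalence Test Get?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area between two survival curves (ABC) can be used to establish the equivalence of two treatments. When the area equals the equivalence margin, the available tests reject with probability tending to the nominal level $\alpha$, but simulations show slow convergence. We ask how accurate any test can be. We consider two samples of comparable size with $n$ patients in total, independent right-censoring, and a probability bounded away from zero of being at risk at the terminal time. A test must have a prescribed power whenever the area is at least $\rho$ below the margin. For curves that cross once with slope at least $\sigma\ge0$, the smallest attainable worst-case deviation from $\alpha$ is
$$\exp\{-\Theta(n\rho^2\log(2+\sigma/\rho))\},$$
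provided that $\rho$ and $\sigma$ are small and $n\rho^2$ is large. The lower bound holds for all tests, even without censoring. The upper bound is attained by a randomized test which does not use $\sigma$ and keeps its level in finite samples. Finally, no test with power at distance of order $n^{-1/2}$ approaches $\alpha$ at a prescribed rate for every fixed boundary pair. This remains true among pairs for which the ABC statistic is asymptotically normal.

## 1 Introduction

Many clinical trials with time-to-event outcomes aim to show that two treatments differ by less than a margin $\varepsilon$. Hazard ratios are hard to interpret when survival curves cross, and in the difference of restricted mean survival times an early benefit can cancel a late harm. The area between the curves has neither defect. Liu et al. (2020) used it to test the equality of survival functions, and Bastian et al. (2024) used it for the equivalence of regression curves.

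Mack, Möllenhoff and Dobler (2026) developed ABC equivalence tests for censored data, based on subsampling and on the modified bootstrap of Fang and Santos (2019). They show that the rejection probability tends to $\alpha$ at every fixed pair of curves on the boundary of the null hypothesis. In their simulations with $\alpha=5\%$, however, the boundary rejection rates range from $0.2\%$ to $35.5\%$. Their Section 4.3 explains that tuning parameters which suit one configuration of curves are unsuitable for another. It argues heuristically for an error of order $n^{-1/2}$ in the asymptotically normal case and leaves the general rate open. This raises the question whether the inaccuracy is caused by the resampling methods or by the hypothesis itself.

A test whose rejection probability equals $\alpha$ on the whole boundary is called similar, and earlier work on such tests points in both directions. Brown et al. (1997) constructed an unbiased, hence similar, test for bioequivalence. Van Garderen and van Giersbergen (2021) found similar and nearly similar tests for mediation. For finitely many moment inequalities, similar tests exist but have poor power (Andrews, 2012). Bei and Navjeevan (2026) showed that asymptotically similar tests have a flat local power curve at points of first-order degeneracy. Hirano and Porter (2012) ruled out locally quantile-unbiased estimators at points of nondifferentiability. Their result concerns all margins simultaneously, and it does not apply at a clean crossing, where the ABC is differentiable. Closest to our method are the analytic arguments of Linnik (1968) and the work of McCormack (2025), who characterizes the existence of unbiased tests for multinomial data through polynomial power functions.

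In the present paper we determine, up to constants in the exponent, the best possible trade-off between power and accuracy on the boundary for curves that cross once. The trade-off depends on the slope at the crossing. We also show that convergence to $\alpha$ at every fixed boundary pair is compatible with finite-sample level control and root-$n$ power, whereas any prescribed rate of convergence is incompatible with root-$n$ power.

Section 2 fixes the notation, and Section 3 contains the lower bound. In Section 4 we construct a matching test and study fixed pairs of curves. Section 5 relates the results to proportional, crossing and partially equal survival functions. All proofs are in the appendix.

## 2 Notation

For $j=1,2$ and $i=1,\dots,n_j$, let $T_{ij}$ and $C_{ij}$ be mutually independent nonnegative event and censoring times with survival functions $S_j$ and $G_j$. We observe $X_{ij}=\min(T_{ij},C_{ij})$ and $\mathbb 1\{T_{ij}\le C_{ij}\}$. Time is scaled so that the terminal time is $\tau=1$. For $P=(S_1,S_2,G_1,G_2)$, which we call a pair, put
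$$d=S_1-S_2,\qquad \Delta(P)=\|d\|_1=\int_0^1|d(t)|\,dt .$$
The testing problem is
$$H_0:\Delta(P)\ge\varepsilon\quad\text{versus}\quad H_1:\Delta(P)<\varepsilon .$$
The ABC statistic $\hat\Delta$ is the area between the two Kaplan–Meier curves. By Theorem 2 of Mack et al. (2026), it is asymptotically normal if $\{d=0\}$ is a Lebesgue null set and the group proportions have positive limits.

We fix $\eta\in(0,1)$, $\kappa\in(0,1/2]$, $\varepsilon\in(0,1-\eta)$, $\alpha\in(0,1/2]$ and $\beta\in(0,1-\alpha)$. Throughout, $n=n_1+n_2$ and $\min(n_1,n_2)\ge\kappa n$. The model $\mathcal P$ consists of all pairs with $P(X_{1j}\ge1)\ge\eta$ for $j=1,2$. Ties are allowed. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on these five parameters. A pair is *uncensored* if no censoring occurs before time 1.

A test $\varphi$ is a measurable function of the data with values in $[0,1]$, and $\pi_\varphi(P)=E_P(\varphi)$. We say that $\varphi$ *resolves* $\rho>0$ if
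$$\pi_\varphi(P)\ge1-\beta\quad\text{for all }P\in\mathcal P\text{ with }\Delta(P)\le\varepsilon-\rho .$$
Some such requirement is needed, because the test $\varphi\equiv\alpha$ is perfectly calibrated.

Let $\mathcal B=\{P\in\mathcal P:\Delta(P)=\varepsilon\}$ be the boundary. For $\sigma\ge0$, let $\mathcal B_\sigma$ consist of those $P\in\mathcal B$ for which some $\xi\in[0,1]$ satisfies
$$\operatorname{sign}(t-\xi)\,d(t)\ge\sigma\min\{t,|t-\xi|\},\qquad 0\le t\le1. \tag{1}$$
These curves cross at most once, and they separate with slope at least $\sigma$ both at the origin and at the crossing. For $\sigma=0$ they may overlap. The *calibration error* of $\varphi$ is
$$\delta(\varphi,\sigma)=\sup_{P\in\mathcal B_\sigma}|\pi_\varphi(P)-\alpha| .$$

## 3 Limits of calibration

The first theorem applies to every test, whether or not it is based on $\hat\Delta$ and whether or not it keeps its level.

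**Theorem 1.** *There are constants $\rho_0,\sigma_0,C>0$ such that, for all $n$, $0<\rho\le\rho_0$ and $0\le\sigma\le\sigma_0$, every test $\varphi$ that resolves $\rho$ satisfies*
$$\delta(\varphi,\sigma)\ge(2+\sigma/\rho)^{-C(1+n\rho^2)} .$$
*This remains true if $\mathcal P$ is restricted to uncensored pairs whose survival functions are Lipschitz on $[0,1]$.*

The reason is as follows. Along suitable lines of crossing curves $d-\lambda v$, the area is a quadratic polynomial in $\lambda\in[1,2]$. At $\lambda=0$ this polynomial does not return the true area $\|d\|_1$, and the discrepancy sweeps out an interval as $v$ varies. The rejection probability, in contrast, is a single polynomial along the whole line. Accuracy on the boundary therefore forces the rejection probability to be close to $\alpha$ on a short segment that leaves the boundary. A second extrapolation carries this into the alternative. Quantitative analytic continuation has been used for other statistical bounds, for example by Polyanskiy et al. (2017).

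**Remark 2.** An unbiased level $\alpha$ test has rejection probability exactly $\alpha$ at every uncensored boundary pair. To see this, replace $S_1$ by $(1-x)S_1+xS_2$ and let $x\downarrow0$. Hence no unbiased test resolves any $\rho\le\rho_0$, however large the samples are.

## 4 A test based on sample splitting

### 4.1 Construction

Fix $\rho\in(0,\varepsilon]$. We use the following constants, which have not been optimized:
$$A=\max\{30,\,4/\alpha,\,16/\beta\},\qquad C_1=2\sqrt{\frac{A+1}{1-\varepsilon^2}},\qquad Q=\lceil(16C_1)^4\rceil,$$
$$m=\lceil A/\rho^2\rceil,\qquad L=\lfloor\eta\kappa n/2\rfloor,\qquad k=\Big\lfloor\frac{L}{700(Q+1)m}\Big\rfloor,\qquad M=100k .$$
For large $n\rho^2$, the integer $k$ is of order $n\rho^2$.

*Step 1: removing the censoring.* Read the patients of a group in their original order, starting with the threshold $t_0=-1$.

- A patient with $X\le t_0$ is discarded.
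- Otherwise, if the patient has an observed event or $X\ge1$, record $\min(X,1)$ and reset $t_0=-1$.
- Otherwise, set $t_0=X$.

This is a sampling version of the redistribution to the right of Efron (1967). If either group yields fewer than $L$ records, we do not reject. Otherwise, the first $L$ records $V_{ij}$ of the two groups define the processes
$$Z_i(t)=\mathbb 1\{V_{i1}>t\}-\mathbb 1\{V_{i2}>t\},\qquad 0\le t<1 .$$
Each process is used at most once below, and all auxiliary randomizations are independent.

*Step 2: votes.* Given a function $\zeta:[0,1]\to[-1,1]$, take $m$ processes and draw $Y_i\in\{-1,1\}$ with conditional mean $\int\zeta Z_i$. Let $W=\sum_{i=1}^mY_i+W_0$, with $W_0$ uniform on $(-1,1)$. Compute the median that $W$ would have if the $Y_i$ were i.i.d. with mean $\varepsilon$. The vote is $R=1$ if $W$ is below this median, and $R=-1$ otherwise.

We use three kinds of votes. The first two have $\zeta\equiv1$ and $\zeta\equiv-1$. For the third, $\zeta$ is the sign of the average of $Qm$ further processes. Estimating a possibly non-unique sign on separate data follows Luedtke and van der Laan (2016).

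*Step 3: a corrected majority.* Write the function $f(r)=\mathbb 1\{\sum_ir_i\ge M/2\}$ on $\{-1,1\}^M$ as a multilinear polynomial (see O'Donnell, 2014). Let $f_{<k}$ be its part of degree less than $k$, and put
$$\Phi=(f-f_{<k})/(1+e^{-6k}).$$
For each kind of vote, evaluate $\Phi$ at $M$ fresh votes, and do so twice. Let $\Xi$ be the product of the six values.

*Step 4: decision.* Let $\bar Z$ be the average of $m$ further processes, and put $\psi_0=\mathbb 1\{\|\bar Z\|_1\le\varepsilon-\rho/2\}$. We reject with probability
$$\psi=\alpha+\Xi\,(\psi_0-\alpha). \tag{2}$$
The conditional rejection probability given the data defines the test $\varphi^*_{n,\rho}$.

### 4.2 Error probabilities

The accuracy of this test is governed by
$$\omega_\rho(P)=\int_0^1\min\Big\{\frac{|d(t)|}{\rho},\frac{\rho}{|d(t)|}\Big\}\,dt\in[0,1],$$
where the integrand is zero if $d(t)=0$. This quantity measures the time during which the curves differ by about $\rho$.

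**Theorem 3.** *There are constants $c,C>0$ such that, if $0<\rho\le\varepsilon$ and $n\rho^2\ge C$, then $\varphi^*=\varphi^*_{n,\rho}$ is well defined and the following hold for all $P\in\mathcal P$.*

*(a) If $\Delta(P)\ge\varepsilon$, then $\pi_{\varphi^*}(P)\le\alpha$.*

*(b) If $\Delta(P)\le\varepsilon-\rho$, then $\pi_{\varphi^*}(P)\ge1-\beta$.*

*(c) If $\Delta(P)=\varepsilon$, then*
$$0\le\alpha-\pi_{\varphi^*}(P)\le(\omega_\rho(P)/4)^{cn\rho^2}+2e^{-cn}.$$
*The first summand can be omitted if $d\ge0$ or $d\le0$ on $[0,1]$. The second can be omitted if $P$ is uncensored.*

The theorem allows any number of crossings. By dominated convergence, $\omega_\rho(P)\to0$ as $\rho\to0$ for every fixed $P$. For $\rho=r/\sqrt n$ with a sufficiently large constant $r$, the test therefore has finite-sample level $\alpha$, root-$n$ power, and limiting rejection probability $\alpha$ at every boundary pair.

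Together, Theorems 1 and 3 give the optimal order of the calibration error.

**Theorem 4.** *Let $\delta_n^*(\rho,\sigma)$ be the infimum of $\delta(\varphi,\sigma)$ over all tests that resolve $\rho$. There are constants $\rho_0,\sigma_0,c,C>0$ such that, for $0<\rho\le\rho_0$, $0\le\sigma\le\sigma_0$ and $n\rho^2\ge C$,*
$$c\,n\rho^2\log(2+\sigma/\rho)\le\log\frac1{\delta_n^*(\rho,\sigma)}\le C\,n\rho^2\log(2+\sigma/\rho).$$
*The level $\alpha$ test $\varphi^*_{n,\rho}$ attains this order for all such $\sigma$ simultaneously.*

**Remark 5.** Far inside the null hypothesis, $\varphi^*_{n,\rho}$ can still reject with probability close to $\alpha$. To avoid this, let $\tilde\Delta$ be the $L^1$-norm of the average of all $L$ processes. Overrule (2) by rejecting if $\tilde\Delta<\varepsilon-\sqrt\rho$ and by not rejecting if $\tilde\Delta>\varepsilon+\sqrt\rho$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990), each bound in Theorem 3 changes by at most $4e^{-L\rho/2}$. For $\rho=r/\sqrt n$, the rejection probability then tends to $0$ if $\Delta(P)>\varepsilon$ and to $1$ if $\Delta(P)<\varepsilon$.

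### 4.3 Approximation errors at a fixed pair

The least favourable pairs in Theorem 1 depend on $\rho$, so one might still hope for a rate at each fixed pair. The next theorem excludes this. We write $P_u$ for the pair obtained from $P$ by replacing $S_1$ with $S_1+u$.

**Theorem 6.** *Let $(\varphi_n)$ be any sequence of tests. Let $\delta_n\to0$ and $\rho_n\to0$ be positive, with $n\rho_n^2=o(\log(1/\delta_n))$. Then there are an uncensored pair $P\in\mathcal B_0$ and a Lipschitz function $g$ with the following properties. The survival functions of $P$ are Lipschitz on $[0,1]$ and coincide there only on a null set. For small $x\ge0$ we have $P_{-xg}\in\mathcal P$ and $\Delta(P_{-xg})=\varepsilon-x$. At least one of the following holds:*

*(i) $\displaystyle\limsup_{n\to\infty}|\pi_{\varphi_n}(P)-\alpha|/\delta_n=\infty$;*

*(ii) $\displaystyle\liminf_{n\to\infty}\sup_{0\le x\le\rho_n}|\pi_{\varphi_n}(P_{-xg})-\alpha|=0$.*

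The proof shows that such pairs are generic, in the sense of Baire, within a fixed family. For any $\delta_n\to0$ we may choose $\rho_n$ with $\sqrt n\rho_n\to\infty$. Then (ii) says that, along a subsequence, the test has no local power in the direction $-g$.

The modified and the naive bootstrap tests of Mack et al. (2026) reject if $\sqrt n(\hat\Delta-\varepsilon)$ is at most a conditional bootstrap quantile. Without censoring, the DKW inequality shows that these quantiles are bounded and that $\sqrt n(\hat\Delta-\Delta(P))$ is tight uniformly in $P$. Thus (ii) fails for these tests when $\sqrt n\rho_n\to\infty$, and (i) holds at some pair. Asymptotic normality alone therefore gives neither the rate $n^{-1/2}$ nor any other rate.

**Remark 7.** Let $\delta_n\to0$, $\rho_n\to0$ and $n\rho_n^2\ge1$. Consider tests that eventually resolve $r\rho_n$ for some constant $r$ and satisfy $\pi_{\varphi_n}(P)=\alpha+O(\delta_n)$ at every fixed $P\in\mathcal B$. Such tests exist if and only if $\log(1/\delta_n)=O(n\rho_n^2)$. Sufficiency follows from Theorem 3 with large $r$. Necessity follows from Theorem 6, whose proof applies along any subsequence.

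## 5 Proportional, crossing and partially equal curves

The three scenarios simulated by Mack et al. (2026) correspond to three regimes. The table gives the best worst-case deviation from $\alpha$ among tests that resolve $r/\sqrt n$, for a sufficiently large constant $r$ and $n\to\infty$.

| Boundary pairs at which accuracy is required | Best attainable error |
|---|---|
| Ordered curves, e.g. proportional hazards | at most $2e^{-cn}$, and $0$ without censoring |
| $\mathcal B_\sigma$ with fixed $0<\sigma\le\sigma_0$: one clean crossing | $n^{-\Theta(r^2)}$ |
| $\mathcal B_0$: also partially equal and nearly equal curves | $e^{-\Theta(r^2)}$, which does not tend to $0$ |

Proportional hazards were the hardest scenario in those simulations, yet ordered curves pose the smallest obstacle in principle. Exact overlap, which causes the non-normal limit, is also harmless at a fixed pair, because it contributes nothing to $\omega_\rho(P)$. The obstacle comes from the neighbouring pairs whose curves differ by about $n^{-1/2}$ over an interval and cross at an unknown time.

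For practice, this suggests controlling the type-I error from above and accepting some conservativeness near partially equal curves. No choice of tuning parameters, data-driven or not, removes the deviation from $\alpha$ uniformly while keeping root-$n$ power.

## 6 Conclusion and Discussion

We have shown that part of the inaccuracy of ABC equivalence tests is intrinsic to the hypothesis. A single crossing rules out exact calibration for tests that resolve small distances, and the slope at the crossing determines the best attainable error.

The results have three limitations. First, the constants in the exponents are not sharp, and the lower bound does not say that errors as large as those seen in the simulations are unavoidable. Second, the test of Section 4 is a theoretical benchmark. It is randomized, its constants are very large, and it is open to the objections that Perlman and Wu (1999) raised against pursuing similarity for its own sake. Third, our model imposes no smoothness on the hazards, and we do not treat smoother or parametric submodels. Finding a practical test with the behaviour of Theorem 3 remains open.

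## Appendix A: Proofs

We begin with an extrapolation bound of a standard type, which we prove for completeness.

**Lemma A.1.** *Let $0<w\le1$, $\delta\ge0$ and $K>0$. Let $F$ be a polynomial with $|F|\le K$ on $\{x\in\mathbb C:|x|\le10\}$ and $|F|\le K\delta$ on $[0,w]$. Then $|F(x)|\le12K\delta^{1/\log(44/w)}$ for $|x|\le1$.*

*Proof.* We may assume $K=1$ and $0<\delta<1$. Put $N=\lfloor\log(1/\delta)/\log(44/w)\rfloor$. Since $4^{-N}\le4\delta^{1/\log(44/w)}$, it suffices to show $|F(x)|\le3\cdot4^{-N}$. This is trivial if $N=0$.

Otherwise, interpolate $F$ at the nodes $x_j=jw/N$, $0\le j<N$. For $|x|\le1$, the moduli of the Lagrange basis polynomials sum to at most
$$\sum_{j=0}^{N-1}\frac{(2N/w)^{N-1}}{j!\,(N-1-j)!}=(4/w)^{N-1}\frac{N^N}{N!}\le(11/w)^N .$$
By Hermite's formula, the interpolation error is
$$\frac1{2\pi i}\oint_{|z|=10}\frac{F(z)}{z-x}\prod_j\frac{x-x_j}{z-x_j}\,dz,$$
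which has modulus at most $\frac{10}9(2/9)^N\le2\cdot4^{-N}$. Finally, $(11/w)^N\delta\le4^{-N}$ by the choice of $N$. ∎

The next lemma provides the lines along which the area is polynomial.

**Lemma A.2.** *For each $a\in[0,1]$ there is a Lipschitz function $v_a$, vanishing outside $[-5,5]$ and with $-1\le v_a'\le1/4$ almost everywhere, such that*
$$\int_{-5}^5\big(|z-\lambda v_a(z)|-|z|\big)\,dz=q_a(\lambda):=\lambda^2-m_a\lambda-a,\qquad 1\le\lambda\le2,$$
*where $|m_a|\le17$.*

*Proof.* Put $z_\lambda=\sqrt{\lambda^2+a}$. Define $v_a(z)=z/\sqrt{z^2-a}$ on $[z_1,z_2]$, and interpolate linearly to the value $0$ at $-5$ and at $5$. On the middle piece, $v_a'(z)=-a(z^2-a)^{-3/2}\in[-1,0]$. The outer slopes are $z_1/(5+z_1)\in(0,1/4)$ and $-z_2/(10-2z_2)\in(-1,0)$. Also $0\le v_a\le\sqrt2$.

For $\lambda\in[1,2]$, the function $z-\lambda v_a(z)$ has slope in $[1/2,3]$ and vanishes at $z_\lambda$. Hence
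$$\int_{-5}^5|z-\lambda v_a|\,dz=\int_{-5}^5\operatorname{sign}(z-z_1)(z-\lambda v_a)\,dz+2\int_{z_1}^{z_\lambda}(\lambda v_a-z)\,dz .$$
The first term equals $\int_{-5}^5|z|\,dz-(1+a)-\lambda\int\operatorname{sign}(z-z_1)v_a\,dz$. In the second, substitute $y=\sqrt{z^2-a}$, so that $v_a\,dz=dy$ and $z\,dz=y\,dy$. It becomes $2\int_1^\lambda(\lambda-y)\,dy=(\lambda-1)^2$. The claim follows with $m_a=2+\int\operatorname{sign}(z-z_1)v_a\,dz$. ∎

Both lower bounds rest on the following local inequality.

**Lemma A.3.** *Let $P\in\mathcal B$ and $\gamma,\ell>0$. Let $I=[\xi-5\ell,\xi+5\ell]$ and $J$ be disjoint compact intervals in $(0,1)$. Assume that*

- *$T_{11}$ has a density $p\ge\gamma$ on $I\cup J$;*
- *$d(t)=s(t-\xi)$ on $I$, with $0<s\le\gamma/4$;*
- *$d\ge\gamma$ on $J$.*

*Let $g$ be a Lipschitz function that vanishes outside $J$ and has $\int g=1$, and put*
$$u_{a,\lambda}(t)=-s\ell\lambda\,v_a\big((t-\xi)/\ell\big)-s\ell^2q_a(\lambda)\,g(t).$$
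*There are $\rho_1,C_2>0$, depending only on $\gamma$ and $g$, such that the following hold whenever $s\sqrt\ell\le\rho\le\rho_1$.*

*(a) For $a\in[0,1]$ and $\lambda\in[1,2]$, the pair $P_{u_{a,\lambda}}$ belongs to $\mathcal B$. Its difference $d+u_{a,\lambda}$ has slope in $[s/2,3s]$ on $I$ and is at least $\gamma/2$ on $J$. For $|x|\le\rho$, we have $P_{xg}\in\mathcal P$ and $\Delta(P_{xg})=\varepsilon+x$.*

*(b) If $|\pi_\varphi(P_{u_{a,\lambda}})-\alpha|\le\delta\le1$ for all such $a$ and $\lambda$, then, with $w=s\ell^2/\rho$,*
$$\sup_{|x|\le\rho}|\pi_\varphi(P_{xg})-\alpha|\le24\,e^{C_2n\rho^2}\,\delta^{1/(4\log(44/w))}. \tag{3}$$

*Proof.* (a) Since $\ell\le1$, we have $s\ell^2\le\rho$, so $w\le1$. On $I$ we have $|u_{a,\lambda}'|\le2s\le\gamma/2$. On $J$, the functions $u_{a,\lambda}$ and $xg$ and their derivatives are bounded by $\gamma/2$ if $\rho_1$ is small. Thus the perturbed curves are survival functions. They are unchanged near time 1, so the pairs lie in $\mathcal P$. Lemma A.2 gives the slope on $I$ and shows that the area over $I$ changes by $s\ell^2q_a(\lambda)$. The difference stays positive on $J$, so the area over $J$ changes by the integral of the perturbation over $J$. This proves (a).

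(b) For a complex-valued Lipschitz function $u$ that vanishes outside $I\cup J$, define
$$U(u)=E_P\Big[(\varphi-\alpha)\prod_{i=1}^{n_1}\Big(1-\frac{u'(T_{i1})}{p(T_{i1})}\Big)\Big],$$
where the ratio is zero outside $I\cup J$. If $P_u$ is a pair, the product is the likelihood ratio of the event and censoring times, so $U(u)=\pi_\varphi(P_u)-\alpha$. Since $\int u'=0$, the Cauchy–Schwarz inequality gives, for all such $u$,
$$|U(u)|\le\Big(1+\int|u'|^2/p\Big)^{n_1/2}\le\exp\Big(\frac n{2\gamma}\int|u'|^2\Big).$$
For complex $|\lambda|\le11$, the integral $\int|u_{a,\lambda}'|^2$ is at most a constant times $s^2\ell\le\rho^2$. Hence, for a suitable $C_2$, the polynomials
$$F_a(x)=U(u_{a,1+x}),\qquad F(x)=U(\rho xg)$$
are bounded by $K=e^{C_2n\rho^2}\ge1$ on $|x|\le10$.

By assumption, $|F_a|\le\delta$ on $[0,1]$. Since $\log44<4$, Lemma A.1 yields $|F_a(-1)|\le12K\delta^{1/4}$. Now $q_a(0)=-a$ implies $u_{a,0}=s\ell^2ag$, that is,
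$$F_a(-1)=F(aw).$$
As $a\in[0,1]$ is arbitrary, $|F|\le12K\delta^{1/4}$ on $[0,w]$. A second application of Lemma A.1, together with $12^{1/\log44}<2$, gives (3). ∎

**Proof of Theorem 1.** For small $b>0$ and $0\le s\le b/4$, let $d_s$ be the piecewise linear function through
$$(0,0),\quad(b,-sb),\quad(3b,sb),\quad(4b,\theta_s),\quad(1,\theta_s),\qquad\text{where }\theta_s=\frac{\varepsilon-2sb^2}{1-7b/2}.$$
Then $\|d_s\|_1=\varepsilon$. Since $\varepsilon<1-\eta$, we can fix $b<1/5$ such that $b\le\theta_s\le1-b-\eta$ for all these $s$. Let $P^{(s)}$ be an uncensored pair with $S_1(t)=1-bt$ and $S_2=S_1-d_s$ on $[0,1]$. Both functions decrease and are at least $\eta$, so $P^{(s)}\in\mathcal B$. Let $J=[4b,5b]$, and let $g$ be the tent function on $J$ with integral one.

Put $\sigma_0=b^2/4$ and $\rho_0=\min\{b/4,\rho_1,\varepsilon\}$, with $\rho_1$ from Lemma A.3 for $\gamma=b$. Apply that lemma to $P^{(s)}$ with
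$$\xi=2b,\qquad s=\max\{\sigma/b,\rho\},\qquad \ell=(b/5)(\rho/s)^2 .$$
Each difference $d_s+u_{a,\lambda}$ equals $-st$ on $[0,b]$, increases through zero with slope at least $s/2$ on $[b,3b]$, and is at least $sb$ on $[3b,1]$. Since $sb\ge\sigma$, it satisfies (1). We may therefore take $\delta=\delta(\varphi,\sigma)$ in (3).

Moreover, $w=(b^2/25)(\rho/s)^3$, so $\log(44/w)\le C\log(2+\sigma/\rho)$. As $\varphi$ resolves $\rho$, the left-hand side of (3) is at least $1-\beta-\alpha>0$. Taking logarithms gives the claim. All pairs used are uncensored and have Lipschitz survival functions on $[0,1]$. ∎

We now turn to the test of Section 4.

**Lemma A.4.** *Applied to an infinite i.i.d. sample from group $j$, Step 1 yields i.i.d. records distributed as $\min(T_{1j},1)$. For the actual samples, the probability that either group yields fewer than $L$ records is at most $2e^{-\eta^2\kappa n/2}$. It is zero for uncensored pairs.*

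*Proof.* Every patient with $X\ge1$ produces a record, so the runs between resets are almost surely finite. They are i.i.d. by the strong Markov property. Within one run, let $T^{(i)}$ be the event time of the $i$-th patient who is not discarded, and keep this sequence constant once the run has ended. Then $T^{(1)}$ is distributed as $T_{1j}$.

Suppose that the $i$-th such patient is censored at $t_0<1$. Given the observations up to this point, $T^{(i)}$ has the law of $T_{1j}$ conditional on $T_{1j}>t_0$, because censoring is independent. The next retained patient is selected by the condition $X>t_0$, so $T^{(i+1)}$ has the same conditional law. Hence all $T^{(i)}$ are distributed as $T_{1j}$. So is their eventual value, and the record is this value truncated at 1.

The number of records in group $j$ stochastically dominates a binomial variable with parameters $n_j$ and $\eta$, and Hoeffding's inequality gives the bound. For uncensored pairs, every patient produces a record. ∎

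**Lemma A.5.** *Let $k\ge1$. Then $-e^{-6k}\le\Phi\le1$. If $R_1,\dots,R_M\in\{-1,1\}$ are i.i.d. with mean $\mu$, then*
$$|E\Phi(R)|\le(8|\mu|)^k\ \text{ if }|\mu|\le\tfrac18,\qquad E\Phi(R)\ge1-3e^{-3k}\ \text{ if }\mu\ge\tfrac34 .$$

*Proof.* Each coefficient of the multilinear expansion of $f$ is bounded in modulus by the average of $f$ over the cube. By Hoeffding's inequality, this average is at most $e^{-M/8}$. Therefore
$$|f_{<k}|\le e^{-M/8}(eM/k)^k\le e^{-6k},$$
which gives the range of $\Phi$. For $|\mu|\le1/8$,
$$|E\Phi(R)|\le e^{-M/8}\sum_{j\ge k}\binom Mj|\mu|^j\le e^{-M/8}(8|\mu|)^k(9/8)^M\le(8|\mu|)^k .$$
For $\mu\ge3/4$, Hoeffding's inequality gives $P(f(R)=0)\le e^{-M/32}\le e^{-3k}$. Hence $E\Phi(R)\ge(1-e^{-3k}-e^{-6k})/(1+e^{-6k})\ge1-3e^{-3k}$. ∎

**Proof of Theorem 3.** We choose $C$ so large that $k\ge\max\{1,cn\rho^2\}$, $e^{-6k}\le\alpha$ and $18e^{-3k}+2e^{-\eta^2\kappa n/2}\le\beta/2$. The construction uses at most $6M(Q+1)m+m\le L$ processes. The interval $[-\alpha,1]$ is closed under multiplication, so it contains $\Xi$. Hence $\psi\in[0,1]$.

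Extend both samples to infinite sequences. By Lemma A.4, the $Z_i$ are then i.i.d. with mean $d$. Let $E$ denote expectation in this extended experiment. We have
$$E\psi-2e^{-\eta^2\kappa n/2}\le\pi_{\varphi^*}(P)\le E\psi, \tag{4}$$
and $\pi_{\varphi^*}(P)=E\psi$ for uncensored pairs. Let $\phi_+,\phi_-,\phi_0$ be the means of $\Phi$ for the three kinds of votes. By independence,
$$E\psi-\alpha=(\phi_+\phi_-\phi_0)^2\,(E\psi_0-\alpha). \tag{5}$$
Since $E\|\bar Z-d\|_1^2\le1/m$, Markov's inequality gives
$$P(\|\bar Z-d\|_1\ge\rho/2)\le4/A\le\min\{\alpha,\beta/4\}. \tag{6}$$

(a) If $\Delta(P)\ge\varepsilon$, then $E\psi_0\le\alpha$ by (6). Now apply (4) and (5).

(b) Given $\zeta$, the $Y_i$ of a vote are i.i.d. with mean $\theta=\int\zeta d\le\varepsilon-\rho$. The variance of $W$ is at most $2m$, and a median lies within one standard deviation of the mean. The threshold in Step 2 is therefore at least $m\varepsilon-\sqrt{2m}$. By Chebyshev's inequality,
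$$P(R=-1\mid\zeta)\le\frac{2m}{(m\rho-\sqrt{2m})^2}\le\frac2{(\sqrt A-\sqrt2)^2}\le\frac18 .$$
Lemma A.5 gives $(\phi_+\phi_-\phi_0)^2\ge1-18e^{-3k}$. By (5) and (6), $1-E\psi\le18e^{-3k}+\beta/4$, and (4) proves (b).

(c) Let $\nu(\theta)$ be the mean of a vote whose $Y_i$ have mean $\theta$. Then $\nu(\varepsilon)=0$, because $W$ has a continuous distribution. The score of the $Y_i$ is $\sum_i(Y_i-\theta)/(1-\theta^2)$, so the Cauchy–Schwarz inequality gives
$$|\nu'(\theta)|\le\sqrt{m/(1-\varepsilon^2)},\qquad|\theta|\le\varepsilon .$$
On the boundary, $|\int\zeta d|\le\varepsilon$ for every $\zeta$.

For the estimated sign, Hoeffding's inequality gives $P(\zeta(t)\ne\operatorname{sign}d(t))\le e^{-Qm\,d(t)^2/2}$. Put $y(t)=|d(t)|/\rho$. Since $1\le m\rho^2\le A+1$, the mean $\mu$ of a vote of the third kind satisfies
$$|\mu|\le\sqrt{\frac m{1-\varepsilon^2}}\;E\int_0^1(|d|-\zeta d)\,dt\le C_1\int_0^1y\,e^{-Qy^2/2}\,dt .$$
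The integrand is bounded both by $Q^{-1/2}$ and by $\min\{y,1/y\}$. Therefore
$$|\mu|\le C_1Q^{-1/4}\omega_\rho(P)^{1/2}\le\omega_\rho(P)^{1/2}/16,$$
and Lemma A.5 gives $\phi_0^2\le(\omega_\rho(P)/4)^k$. If $d\ge0$ or $d\le0$, one of the constant signs has $\theta=\varepsilon$, so that $\phi_+\phi_-=0$. All claims now follow from (4) and (5). ∎

**Proof of Theorem 4.** The upper bound on $\log(1/\delta_n^*)$ is Theorem 1. For the lower bound, let $P\in\mathcal B_\sigma$. If $\sigma>0$, then (1) and $\min\{y,1/y\}\le y^{-1/2}$ give
$$\omega_\rho(P)\le\sqrt{\rho/\sigma}\int_0^1\big(t^{-1/2}+|t-\xi|^{-1/2}\big)\,dt\le5\sqrt{\rho/\sigma}.$$
Together with $\omega_\rho(P)\le1$, this yields $\log(4/\omega_\rho(P))\ge c\log(2+\sigma/\rho)$ for all $\sigma\ge0$. Moreover, $\rho^2\log(2+\sigma/\rho)$ is bounded for $\rho,\sigma\le1$. Theorem 3 therefore shows that $\varphi^*_{n,\rho}$ resolves $\rho$ and that
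$$\delta(\varphi^*_{n,\rho},\sigma)\le3(2+\sigma/\rho)^{-cn\rho^2}.$$
For large $n\rho^2$, the factor 3 is absorbed by decreasing $c$. ∎

**Proof of Theorem 6.** We use Baire's theorem, as in the classical condensation of singularities. Take $b$, $J$, $g$ and $P^{(0)}$ from the proof of Theorem 1. The curves of $P^{(0)}$ coincide on $[0,3b]$, and their difference is positive on $(3b,1]$.

*The family.* Let $\mathcal K$ be the set of Lipschitz functions $h$ that vanish outside $[0,3b]$, satisfy $|h'|\le b_0$, and are nonpositive before and nonnegative after some point of $[0,3b]$. Here $b_0>0$ is so small that $u=h-\|h\|_1g$ always satisfies $|u|,|u'|\le b/2$. Then $P^h:=P^{(0)}_u$ belongs to $\mathcal B_0$.

With the metric $\|h'-\tilde h'\|_1$, the space $\mathcal K$ is complete. Up to a constant, this metric dominates the total variation distance between the event time distributions. Hence, for each $n$, the map $h\mapsto\pi_{\varphi_n}(P^h_{-xg})$ is continuous, uniformly in small $x$.

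*Two density facts.* First, the set of $h$ whose zeros in $[0,3b]$ have measure less than $1/N$ is open, by Fatou's lemma. It is also dense, because we can mix any $h$ with an element of $\mathcal K$ that has the same point of sign change and no other zeros in $(0,3b)$. So the curves of $P^h$ coincide only on a null set for all $h$ outside a meagre set.

Second, call $h\in\mathcal K$ flat if it vanishes on a nondegenerate interval $I'\subset[0,3b]$, is nonpositive before $I'$, and is nonnegative after $I'$. The functions $\operatorname{sign}(h)(|h|-1/j)_+$ are flat. They converge to $h$ as $j\to\infty$, since $h'=0$ almost everywhere on $\{h=0\}$. Thus flat functions are dense.

*The category argument.* Discarding finitely many $n$, define the closed sets $E_j$ and the open sets $V_N$ by
$$E_j=\{h:|\pi_{\varphi_n}(P^h)-\alpha|\le j\delta_n\text{ for all }n\},$$
$$V_N=\Big\{h:\sup_{0\le x\le\rho_n}|\pi_{\varphi_n}(P^h_{-xg})-\alpha|<1/N\text{ for some }n\ge N\Big\}.$$
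We claim that the closed set $E_j\setminus V_N$ has empty interior. Suppose that it contains a nonempty open set $O$, and choose a flat $h_0\in O$ with interval $I'$. Let $z$ be the continuous function that vanishes outside $I'$ and has slopes $-1$, $1$, $-1$ on the first quarter, the middle half and the last quarter of $I'$. Put $h_n=h_0+\rho_nz$.

For large $n$, apply Lemma A.3 to $P^{h_n}$ with $\gamma=b/2$, $s=\rho=\rho_n$, $\ell=|I'|/20$, and $\xi$ the midpoint of $I'$. By Lemma A.2, the boundary pairs occurring there are of the form $P^h$. Each such $h$ agrees with $h_0$ outside $I'$, changes sign once on $I'$, and satisfies $|h'|\le3\rho_n$ on $I'$. For large $n$, these functions and $h_n$ itself all lie in $O\subset E_j$.

Hence (3) holds with $\delta=j\delta_n$ and with $w=\ell^2$, which does not depend on $n$. Its right-hand side tends to zero, because $\delta_n\to0$ and $n\rho_n^2=o(\log(1/\delta_n))$. So $h_n\in V_N$ for large $n$, which contradicts $h_n\in O$.

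It follows that $\bigcup_{j,N}(E_j\setminus V_N)$ is meagre. Any $h$ outside this set either lies in no $E_j$, which gives (i), or lies in every $V_N$, which gives (ii). By Baire's theorem, we can choose such an $h$ for which the curves of $P^h$ coincide only on a null set. ∎

## References

Andrews, D. W. K. (2012). Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation Discussion Paper 1815R.

Bastian, P., Dette, H., Koletzko, L. and Möllenhoff, K. (2024). Comparing regression curves: an $L^1$-point of view. *Annals of the Institute of Statistical Mathematics* 76. arXiv:2302.01121.

Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Brown, L. D., Hwang, J. T. G. and Munk, A. (1997). An unbiased test for the bioequivalence problem. *Annals of Statistics* 25, 2345–2367.

Efron, B. (1967). The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium* 4, 831–853.

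Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Review of Economic Studies* 86, 377–412.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80, 1769–1790.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters.* American Mathematical Society.

Liu, T., Ditzhaus, M. and Xu, J. (2020). A resampling-based test for two crossing survival curves. *Pharmaceutical Statistics* 19, 399–409.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44, 713–742.

Mack, S., Möllenhoff, K. and Dobler, D. (2026). A better comparison under right-censoring: ABC statistic for equivalence testing and quantification. arXiv:2606.03415.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283.

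McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Perlman, M. D. and Wu, L. (1999). The emperor's new tests. *Statistical Science* 14, 355–369.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory.*

van Garderen, K. J. and van Giersbergen, N. (2021). A nearly similar powerful test for mediation. arXiv:2012.11342.
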